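# Exact Online Computation of the $Q_n$ Estimator Needs Superlogarithmic Time, Even on White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of updating the $Q_n$ scale estimator in a moving window of width $n$ on independent noise with a positive Lipschitz density. Every algorithm with words of polylogarithmic length needs $\Omega((\log n/\log\log n)^2)$ expected amortized time per update, even if it may err by $n^{-2}$. For Gaussian noise and the word RAM, the bound rises to $n^{1/3-o(1)}$ under the online matrix-vector conjecture. For smooth, rapidly decreasing densities we also determine the accuracy attainable in constant time: an error of $n^{-3/2+\varepsilon}$ is possible, and $n^{-3/2-\varepsilon}$ is not.

## 1 Introduction

Monitoring systems compare incoming measurements with thresholds derived from the recent variability of the series. The scale estimate behind these thresholds has to resist artifacts, and it has to be ready before the next measurement arrives. The median absolute deviation can be updated in $\mathcal O(\log n)$ time in a window of width $n$ (Bernholt et al. (2006)). The $Q_n$ of Rousseeuw and Croux (1993) has the same breakdown point and more than twice the Gaussian efficiency, so one would like to update it equally fast.

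Nunkesser et al. (2008) keep a buffer of candidate solutions and state an expected amortized update time of $\mathcal O(\log n)$ for stationary noise around a constant level. This bound is still quoted (Nunkesser (2026)). For arbitrary data, Cafaro et al. (2021) achieve $\mathcal O(n)$, and the approximate method of Epicoco et al. (2022) also spends linear time per step. The proof of the logarithmic bound has a gap. It concludes that the buffer need not be rebuilt because the displacement of the solution has mean zero, but a centred displacement can be large. Indeed, Cafaro et al. (2021) observe a non-negligible rate of rebuilding.

In this paper, we show that no other algorithm can restore the bound. For independent noise with a positive Lipschitz density, recorded to at least $2\log_2 n$ binary places, an update needs $\Omega((\log n/\log\log n)^2)$ accesses to words of polylogarithmic length on average. This is unconditional, and there is no restriction on the operations used. The order equals the highest known for any explicit dynamic problem with operations of logarithmic length (Larsen (2012), Weinstein and Yu (2016), Ko (2026)). In those results the hard updates and queries are designed for the proof, whereas here the input is plain noise and the only query is the current estimate. For online convolution, a problem of the latter kind, Clifford and Jalsenius (2011) prove $\Omega(\log n)$.

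Under the online matrix-vector conjecture, we raise the bound to $n^{1/3-o(1)}$ for Gaussian noise. Additionally, we locate the difficulty in the last digits of the estimate. Neighbouring pairwise distances are about $n^{-2}$ apart. For smooth, rapidly decreasing densities, constant time suffices for every error $n^{-a}$ with $a<3/2$, and for none with $a>3/2$.

Section 2 proves the unconditional bound and Section 3 the polynomial one. Section 4 treats approximate updates, and Section 5 concludes.

## 2 A lower bound for updating the $Q_n$ estimator

Let $X,X_1,X_2,\dots$ be independent with a fixed positive Lipschitz density $f$. Gaussian noise, Gaussian mixtures and $t$ distributions are examples. For $t\ge n$ put
$$R_t(\theta)=\#\{(i,j):\ t-n<i<j\le t,\ |X_i-X_j|\le\theta\}.$$
Let $q_t$ be the $k$th smallest distance in the window, where $k=\binom{\lfloor n/2\rfloor+1}{2}$. The $Q_n$ is $q_t$ times a correction factor, which we omit. Almost surely $R_t(q_t)=k$.

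An online algorithm processes $N\ge2n$ observations and returns $\hat q_t$ before it sees $X_{t+1}$. We call it *$\delta$-accurate* if $\Pr(|\hat q_t-q_t|>\delta)\le1/n$ for each $t$. An exact algorithm applied to data rounded down to multiples of $\delta$ is $\delta$-accurate. The *amortized cost* $\tau$ is the expected cost of steps $n+1,\dots,N$, divided by $N-n$.

Unconditional bounds refer to the *cell-probe model*. Between steps, the algorithm retains only a memory of $2^w$ cells of $w$ bits, where $\log_2n\le w\le\log^{\mathcal O(1)}n$. The cost is the number of cell accesses, called probes. In step $t$ the algorithm gets $t$, $X_t$, $X_{t-n}$ and its random string for free, and it may know $f$. This model includes the word RAM. It does not include machines that store real numbers of unbounded precision.

Throughout, $t_0$ is uniform on the integers in $[3n/2,N-n/4]$ and independent of everything else. By averaging,
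$$\text{the last }u\le n/2\text{ steps up to }t_0\text{, and the first }u\le n/4\text{ steps after }t_0\text{, have expected cost }\mathcal O(\tau u).\tag{1}$$
We take $n$ large and ignore immaterial rounding. Constants may depend on $f$.

Besides the inequalities of Hoeffding, Bernstein and McDiarmid, we use the Kolmogorov-Rogozin inequality (Rogozin (1961)). It says that if a distribution gives mass at most $1-\pi$ to each closed interval of length $\lambda$, then a sum of $u$ independent copies gives mass $\mathcal O((u\pi)^{-1/2})$ to each such interval.

### 2.1 Behavior of the Estimator on Noise

Define
$$p(x,\theta)=\Pr(|x-X|\le\theta),\qquad G(\theta)=\mathrm E\,p(X,\theta).$$
The derivative $g=G'$ is positive and Lipschitz. Let $\theta^*$ solve $G(\theta^*)=1/4$, and put $\gamma=\binom n2g(\theta^*)$. Since $f$ is not periodic, there is a bounded interval $A_0$ on which $f(x+\theta^*)-f(x-\theta^*)$ is bounded away from zero.

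We write $U\prec a$, or $U=\mathcal O_\prec(a)$, if for every $C$ there is $C'$ with $\Pr(|U|>a\log^{C'}n)\le n^{-C}$. Such bounds survive a union over polynomially many cases.

**Lemma 1.** *Let $\psi$ be symmetric, with $|\psi|=\mathcal O(1)$ and $\sup_x\mathrm E|\psi(x,X)|=\mathcal O(h)$, where $h\ge n^{-3}$. Put $\psi_1(x)=\mathrm E\psi(x,X)$. For index sets $S\subseteq I$ with $|I|\le3n$,*
$$\sum_{\{i,j\}\subseteq I,\ \{i,j\}\cap S\ne\emptyset}\big(\psi(X_i,X_j)-\psi_1(X_i)-\psi_1(X_j)+\mathrm E\psi_1(X)\big)\prec1+\sqrt{n|S|h}.$$

*Proof.* The summand satisfies the same bounds as $\psi$ and is centred in each argument. Order $I$ with $S$ first, and let $\xi_j$ be the sum of the terms whose later index is $j$. The $\xi_j$ are martingale differences. Bernstein's inequality, given $X_j$, yields $\xi_j\prec u:=1+\sqrt{|S|h}$.

Given the past, the mean of $|\xi_j|$ is $\mathcal O(|S|h)$. Hence the conditional variance is $\prec\min(u^2,u|S|h)=\mathcal O(|S|h)$. Truncating $\xi_j$ at $u\log^{C'}n$ changes the conditional means negligibly, and the martingale Bernstein inequality of Freedman (1975) gives the claim. □

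Put $B=\lfloor n^{2/3}\rfloor$, $L=n^{-2/3}$ and $I=(t_0-n,t_0+n/4]$.

**Lemma 2.** *There are $\alpha>0$ and $K=\log^Cn$, $C\ge2$, such that for any given $t_0\ge n$ the following hold with probability at least $1-n^{-10}$, for all $t\in[t_0,t_0+n/4]$, all index intervals $S\subseteq I$ and all real intervals $A$.*

*(a) $\#\{i\in S:X_i\in A\}$ differs from $|S|\Pr(X\in A)$ by at most $K(1+\sqrt{|S||A|})$.*

*(b) If $A\subseteq[0,3\theta^*]$, at most $K(1+n|S||A|)$ pairs in $I$ meet $S$ and have their distance in $A$.*

*(c) $|q_t-\theta^*|\le K/\sqrt n$. Moreover, $n(q_t-q_{t_0})$ stays within $K$ of a random walk with a fixed, bounded, symmetric, nondegenerate step distribution. In particular, $q_t$ moves by $\mathcal O(K/n)$ per step.*

*(d) If $\theta,\theta'$ are within $2n^{-1/2}$ of $q_t$ and $s=|\theta'-\theta|$, then*
$$|R_t(\theta')-R_t(\theta)-\gamma(\theta'-\theta)|\le K(1+n\sqrt s+n^{3/2}s).$$

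*(e) The values $q_{t_0},\dots,q_{t_0+B}$ lie in an interval of length $\mathcal O(KL)$, and each interval of length $K/n$ contains $\mathcal O(K^2\sqrt B)$ of them. At least $\alpha B$ of $X_{t_0+1},\dots,X_{t_0+B}$ lie in $A_0$.*

We call a series with these properties *typical*. Part (c) rests on a Bahadur representation, compare Arcones (1996).

*Proof.* By monotonicity it suffices to consider endpoints from a grid of polynomial size, for (a) a grid of quantiles. Part (a) is Bernstein's inequality. Part (b) is Lemma 1 for $\psi=1\{|x-y|\in A\}$, where $\psi_1=\mathcal O(|A|)$.

Lemma 1 with $h=1$ gives, uniformly in $\theta\in[\theta^*/2,2\theta^*]$,
$$R_t(\theta)=\tbinom n2G(\theta)+(n-1)\sum_{t-n<i\le t}\big(p(X_i,\theta)-G(\theta)\big)+\mathcal O_\prec(n).$$
The sum is $\prec\sqrt n$ and $k=\binom n2/4+\mathcal O(n)$, so $q_t-\theta^*\prec n^{-1/2}$. Replacing $\theta$ by $\theta^*$ changes the sum by $\prec1+\sqrt n|\theta-\theta^*|$. Linearizing $G$, we obtain
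$$q_t=\theta^*+\frac1n\sum_{t-n<i\le t}\varphi(X_i)+\mathcal O_\prec(1/n),\qquad\varphi(x)=\frac{1/2-2p(x,\theta^*)}{g(\theta^*)}.$$
The function $\varphi$ is bounded and not constant. This proves (c), with the independent steps $\varphi(X_t)-\varphi(X_{t-n})$.

For (d), apply Lemma 1 to the indicator of a distance between $\theta$ and $\theta'$. The centred linear terms contribute $\prec n^{3/2}s$. So does the replacement of $g$ by $g(\theta^*)$ in the mean.

The first and last claims in (e) follow from (c) and Hoeffding's inequality. By the Kolmogorov-Rogozin inequality, the walk visits a given unit interval $\mathcal O(\sqrt B)$ times in expectation during $B$ steps, wherever it starts. By the Markov property, more than $\sqrt B\log^2n$ visits have probability $2^{-\Omega(\log^2n)}$. A union bound over $\mathcal O(B)$ unit intervals and (c) give the remaining claim. □

Let $\Gamma=n^{-2}\mathbb Z\cap[\theta^*/2,2\theta^*]$, and let $\bar q_t$ be $q_t$ rounded up to a multiple of $n^{-2}$. Call $\Theta\subseteq\Gamma$ *thin* if every interval of length $L$ contains at most $n^{-1/200}Ln^2$ of its points. The estimator is very unlikely to stay in a thin set.

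**Lemma 3.** *There is $c>0$ such that, for any given $X_1,\dots,X_{t_0}$ and any thin $\Theta$,*
$$\Pr(\text{the series is typical and }\bar q_t\in\Theta\text{ for all }t_0<t\le t_0+B)\le n^{-cB}.$$

*Proof.* For a sufficiently large constant $C_0$, let $\chi_t$ indicate the event
$$X_t\in A_0,\qquad\bar q_t\in\Theta,\qquad|\bar q_t-q_{t-1}|\le C_0K/n,\qquad k\le R_t(\bar q_t)\le k+2K.$$
Let $\pi_t$ be its probability given $X_1,\dots,X_{t-1}$. On the event in the lemma, $\sum\chi_t\ge\alpha B$ by (b), (c) and (e).

Suppose that (a) holds for $S=(t-n,t-1]$ and that $|q_{t-1}-\theta^*|\le K/\sqrt n$. Both are properties of the past. Fix $\theta$ within $C_0K/n$ of $q_{t-1}$. If $X_t$ moves from $x$ to $x'>x$ inside $A_0$, then $R_t(\theta)$ changes by
$$\#\{i\in S:X_i\in(x+\theta,x'+\theta]\}-\#\{i\in S:X_i\in[x-\theta,x'-\theta)\}.$$
By the choice of $A_0$, the modulus of this is at least $\Omega(n(x'-x))-2K(1+\sqrt{n(x'-x)})$. The condition $k\le R_t(\theta)\le k+2K$ therefore confines $X_t\in A_0$ to an interval of length $\mathcal O(K^2/n)$. Consequently,
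$$\pi_t\le\mathcal O(K^2/n)\cdot\#\{\theta\in\Theta:|\theta-q_{t-1}|\le C_0K/n\}.$$
For a typical series, (e) now gives
$$\sum_t\pi_t\le\mathcal O(K^2/n)\cdot\mathcal O(Kn^{-1/200}Ln^2)\cdot\mathcal O(K^2\sqrt B)\le\rho B,\qquad\rho=n^{-1/300}.$$
The products of the factors $\rho^{-\chi_t}e^{-\pi_t/\rho}$ form a supermartingale. Hence $\sum\chi_t\ge\alpha B$ and $\sum\pi_t\le\rho B$ hold together with probability at most $(e\rho^\alpha)^B$. □

### 2.2 Changing One Binary Digit

For $d>0$ we *split* an observation as
$$X_i=Y_i+dZ_i,\qquad Z_i=\lfloor X_i/d\rfloor\bmod2.$$
Thus $Z_i$ tells in which half of its *bin* $[2jd,2(j+1)d)$ the observation lies. For $Y_i$ in a fixed bounded set, $\Pr(Z_i=1\mid Y_i)=1/2+\mathcal O(d)$.

Let $n^{0.8}\le m\le n^{0.9}$, $r=n^{0.02}$ and $d=r/(mn)$. Call $i\in(t_0-m,t_0-m/2]$ *active* if $Y_i\in[0,\theta^*/4]$ and no other observation from this time range lies in the same bin. Let $\mathcal C$ consist of the active set, the $Y_i$ for active $i$, and the $X_i$ for all other $i\le t_0$. Given $\mathcal C$, the vector $Z$ of active bits has independent entries, each taking both values with probability at least $1/3$.

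A superscript $z$ refers to the series with active bits $z$. Two bit vectors are *far* if they differ in at least a quarter of their positions. Put
$$\Theta(z,z')=\{\theta\in\Gamma:|R^z_{t_0}(\theta)-R^{z'}_{t_0}(\theta)|\le10K\}.$$

**Lemma 4.** *With probability $1-o(1)$, $\mathcal C$ has $\Omega(m)$ active indices and $\Theta(z,z')$ is thin for all far pairs $z,z'$.*

*Proof.* The expected number of pairs from the time range that share a bin is $\mathcal O(m^2d)=o(m)$. Together with (a), this shows that with probability $1-o(1)$ there are $\Omega(m)$ active indices and each interval of length $2L$ contains $\mathcal O(KmL)$ active $Y_i$. Assume this, and fix all of $\mathcal C$ except the observations with indices in $S=(t_0-3n/4,t_0-n/2]$.

For a far pair and $\theta\in\Gamma$,
$$R^z_{t_0}(\theta)-R^{z'}_{t_0}(\theta)=\text{const}+\sum_{s\in S}\xi_\theta(X_s).$$
Here $\xi_\theta$ equals $\pm1$ on the intervals of length $d$ starting at $Y_i\pm\theta$, for the active $i$ with $z_i\ne z'_i$, and vanishes elsewhere. These intervals lie in a fixed bounded set. They are disjoint, because the active $Y_i$ are more than $d$ apart and $2\theta>\theta^*/4+d$. Thus $\Pr(\xi_\theta(X)\ne0)$ is of order $md=r/n$. By the Kolmogorov-Rogozin inequality, $\theta$ belongs to $\Theta(z,z')$ with probability $\mathcal O(Kr^{-1/2})$.

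Let $\Lambda$ be an interval of length $L$. Changing one $X_s$ affects only those $\theta\in\Lambda$ within $d$ of some $|Y_i-X_s|$, for the old or the new value. This involves $\mathcal O(KmL)$ indices $i$ and $\mathcal O(dn^2)$ grid points for each. So $|\Theta(z,z')\cap\Lambda|/(Ln^2)$ changes by $\mathcal O(Kr/n)$. By McDiarmid's inequality, it exceeds its mean by $Kr^{-1/2}$ with probability at most
$$\exp(-\Omega(n/r^3))=\exp(-\Omega(n^{0.94})).$$
A union bound over $4^m$ pairs and $\mathcal O(1/L)$ intervals completes the proof, since $Kr^{-1/2}=o(n^{-1/200})$. □

### 2.3 Counting Memory Accesses

We now combine the epochs of Fredman and Saks (1989) with cell sampling (Panigrahy et al. (2010)), as Larsen (2012) does. A block of $B$ updates plays the role of one long query, like a vector in Clifford et al. (2015). Instead of decoding the data from the sampled cells, we compare two series that produce the same sample.

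**Theorem 1.** *For independent noise with a positive Lipschitz density, every $n^{-2}$-accurate algorithm in the cell-probe model with $w\le\log^{\mathcal O(1)}n$ has amortized cost $\Omega((\log n/\log\log n)^2)$.*

*Proof.* We may assume $\tau\le\log^2n$. Put $\beta=\lceil w\log^4n\rceil$ and $m_j=\beta^j\lceil n^{0.8}\rceil$. Let $J$ be maximal with $m_J\le n^{0.9}$, so that $J$ is of order $\log n/\log\log n$. For $1\le j\le J$, let $W_j$ be the set of cells whose last write up to time $t_0$ occurs in $(t_0-m_j,t_0-m_{j-1}]$. We call the $B$ steps after $t_0$ the *block*.

The $W_j$ are disjoint. By (1), there are $j$ and an integer $P=\mathcal O(1+\tau B/J)$ such that, with probability at least $3/4$, the block probes at most $P$ cells of $W_j$. Fix this $j$ and apply Section 2.2 with $m=m_j$. With probability at least $1/2$, all of the following hold:

1. The series is typical, and $\mathcal C$ is as in Lemma 4.
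2. All outputs in the block err by at most $n^{-2}$.
3. The block probes at most $P$ cells of $W_j$.
4. At most $m\log^3n$ cells are written in the last $m$ steps up to $t_0$, and at most $(m/\beta)\log^3n$ in the last $m/\beta$ steps.

Put each address into a set $\mathcal A$ independently with probability $1/\beta$. The *message* $\mu$ is the set of addresses, with their contents at time $t_0$, of the cells in $W_j\cap\mathcal A$ and the cells written in the last $m/\beta$ steps. Call it *short* if it lists at most $P+3(m/\beta)\log^3n$ cells. There are $2^{o(m)}$ short messages.

Let $E$ be the event that 1–4 hold, that $\mu$ is short, and that all cells of $W_j$ probed in the block lie in $\mathcal A$. Given a run satisfying 1–4, the last condition has probability at least $\beta^{-P}$. Given this as well, $\mu$ is short with probability at least $1/2$ by Markov's inequality. Hence $\Pr(E)\ge\beta^{-P}/4$.

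Let $\mathcal D$ consist of $t_0$, $\mathcal C$, $\mathcal A$ and the random string. Let $V$ denote the observations after $t_0$. Draw $Z'$ from the conditional distribution of $Z$ given $(\mathcal D,\mu)$, otherwise independently. Then $Z'$ produces the same message as $Z$. Let $E'$ be the event $E$ with $Z'$ in place of $Z$ and with the same $V$. As $V$ is independent of $(\mathcal D,Z)$,
$$\Pr(E\cap E')=\mathrm E\big[\Pr(E\mid\mathcal D,\mu,V)^2\big]\ge\beta^{-2P}/16.\tag{2}$$

First consider the case that $Z$ and $Z'$ are not far. Fix $\mathcal D$ with $\Omega(m)$ active indices. The probability that a particular message occurs and $Z,Z'$ are not far is at most $\max_z\Pr(Z\text{ is not far from }z\mid\mathcal D)$. This is $e^{-\Omega(m)}$ by Hoeffding's inequality. Summing over the short messages, this case contributes $e^{-\Omega(m)}$ to (2).

Now let $Z$ and $Z'$ be far. On $E\cap E'$ the two runs of the block coincide, by induction over the probes. Indeed, when a cell is probed for the first time, it is either listed in the common message, or it has not been written after time $t_0-m$ in either run. In both cases its contents agree.

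The outputs therefore agree, and $|q_t^Z-q_t^{Z'}|\le2n^{-2}$ throughout the block. For $\theta=\bar q_t^Z$, property (b) gives $|R_t^Z(\theta)-R_t^{Z'}(\theta)|\le6K$. Between $t_0$ and $t$, this difference changes only through pairs that contain an entering or a leaving observation and whose distance is within $d$ of $\theta$. By (b) there are at most $2K(1+2nBd)\le4K$ such pairs.

Thus $\bar q_t^Z\in\Theta(Z,Z')$ throughout the block. This set is thin and does not depend on $V$. By Lemma 3, applied given $(\mathcal D,Z,Z')$, the far case contributes at most $n^{-cB}$.

We have shown $\beta^{-2P}/16\le e^{-\Omega(m)}+n^{-cB}\le2n^{-cB}$. Hence $P=\Omega(B\log n/\log\log n)$, and $\tau=\Omega(J\log n/\log\log n)$. □

On Gaussian noise rounded to, say, $5\log_2n$ binary places, the buffer algorithm of Nunkesser et al. (2008) runs on a word RAM and is $n^{-2}$-accurate. Its expected amortized update time is therefore not $\mathcal O(\log n)$.

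## 3 A conditional polynomial lower bound

In the online matrix-vector problem, a Boolean $D\times D$ matrix is given and $D$ vectors arrive one by one. Each Boolean product must be returned before the next vector arrives. The *OMv conjecture* (Henzinger et al. (2015)) states that no algorithm with error probability at most $1/3$ needs only $\mathcal O(D^{3-\varepsilon})$ total time, for any $\varepsilon>0$. Alman and Vassilevska Williams (2026) refute hinted variants of it, but not the conjecture itself.

We hide an arbitrary instance in single binary digits of the noise. The masking is that of Blum et al. (1993), and Henzinger et al. (2022) derive average-case bounds for dynamic graphs from OMv. The difficulty here is that we cannot choose where $R_t$ is evaluated. We overcome it with a pilot series that predicts the path of the estimator.

**Lemma 5.** *Let $(X_i,X_i^\circ,Y_i)$ be independent triples, where $X_i$ has density $f$. Suppose that, given $Y_i$, the values $X_i$ and $X_i^\circ$ are independent, identically distributed and within $n^{-0.9}$ of $Y_i$. With probability $1-\mathcal O(n^{-10})$, both series are typical and*
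$$|R_t(\theta)-R_t^\circ(\theta)|\le n^{0.61},\qquad|q_t-q_t^\circ|\le n^{-5/4}$$
*for all $t\in[t_0,t_0+n/4]$ and $\theta\in[\theta^*/2,2\theta^*]$.*

*Proof.* By (a), we may condition on $Y_i$, $i\in I$, of which $\mathcal O(Kn^{0.1})$ lie in any interval of length $4n^{-0.9}$. One observation then influences $R_t(\theta)$ by $\mathcal O(Kn^{0.1})$. McDiarmid's inequality gives $R_t(\theta)-R_t^\circ(\theta)\prec n^{0.6}$ on $\Gamma$, and (b) extends this to all $\theta$. The second bound follows from (d) with $s=n^{-5/4}$, since $\gamma s$ is of order $n^{3/4}$. □

**Theorem 2.** *Consider an $n^{-2}$-accurate algorithm for standard Gaussian noise on a word RAM with $\mathcal O(\log n)$-bit words, which receives each observation truncated to one word. Let $N$ and the expected time for the first window be polynomial in $n$. Under the OMv conjecture, its amortized time is not $\mathcal O(n^{1/3-\varepsilon})$ for any $\varepsilon>0$.*

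*Proof.* Let $d$ be a power of two of order $K^4/n$. Put $T=\lfloor L/(Kd)\rfloor$ and $H=\lfloor B/K^2\rfloor$, so that $TH$ is of order $n/K^7$. We use the algorithm to multiply a Boolean $T\times H$ matrix $M$ by vectors $v$.

**Preprocessing of $M$**

1. Draw $t_0$ and a Gaussian pilot series, split as $X_i^\circ=Y_i+dZ_i^\circ$.
2. Choose times $t_1,\dots,t_T\in(t_0+B,t_0+2B]$, in any order, such that $\theta_\ell=q^\circ_{t_\ell}$ satisfies $2d\le\theta_{\ell+1}-\theta_\ell\le3d$.
3. Choose $s_1,\dots,s_H\in(t_0,t_0+B]$ such that the $Y_{s_h}$ lie in $[0,\theta^*/4]$ and are at least $L$ apart. Put
$$S_{\ell h}=\{i\in(t_0-n/2,t_0]:\ \theta_\ell-Y_i+Y_{s_h}\in[-d,d)\}.$$
4. Form a series $X^{00}$ from the pilot by drawing fresh fair bits $Z_i$ for all $i\in(t_0-n/2,t_0+B]$ with $Y_i\in[0,2\theta^*]$. Form $X^{10}$ from $X^{00}$ by flipping the bits in all $S_{\ell h}$ with $M_{\ell h}=1$.
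5. Run the algorithm on both series up to $t_0$, and keep both memories.

**Multiplication by $v$**

1. For $a=0,1$, form $X^{a1}$ from $X^{a0}$ by flipping the bits $s_h$ with $v_h=1$.
2. Continue the algorithm for $2B$ steps on each of the four series $X^{ab}$, undoing its writes afterwards.
3. From the output $\hat q$ at time $t_\ell$, compute $k+R^{ab}_{t_\ell}(\theta_\ell)-R^{ab}_{t_\ell}(\hat q)$.
4. Add these four numbers with signs $(-1)^{a+b}$. Report $(Mv)_\ell=1$ if the modulus exceeds $K^{3/2}$, and $0$ otherwise.

The choices in the preprocessing are possible with probability $1-o(1)$. By (c) and the central limit theorem, $q_t^\circ$ moves by at least $L/\sqrt K$ in the relevant $B$ steps. This is much more than $3dT$, while a single step has length $o(d)$. By (a), greedy selection finds $\Omega(B/K)\ge H$ indices $s_h$.

The sets $S_{\ell h}$ are disjoint, since the numbers $\theta_\ell+Y_{s_h}$ are at least $2d$ apart. All their members receive fresh bits. Each set has $\Omega(nd)=\Omega(K^4)$ members by (a), because an interval of length $2d$ contains a subinterval of length $d/2$ inside the lower half of a bin.

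Fix $v$. Given the pilot, the redrawn bits are uniform in each of the four series. Under their true conditional distribution they would be independent with bias $\mathcal O(d)$. The total variation distance between the two is $\mathcal O(d\sqrt n)=o(1)$. Hence, with probability $1-o(1)$, all four series satisfy the conclusion of Lemma 5, all outputs in step 2 err by at most $n^{-2}$, and by (1) step 2 takes time $\mathcal O(K\tau B)$. Likewise, the preprocessing runs take polynomial time. We abort runs that exceed these limits. By (b), step 3 yields $R^{ab}_{t_\ell}(\theta_\ell)$ up to $\mathcal O(K)$.

Only pairs of a flipped $i\le t_0$ and a flipped $s=s_h$ contribute to the alternating sum of the true counts. Such a pair is counted if and only if $d(z_i-z_s)\le u$, where $z_i,z_s$ are its current bits and $u=\theta_\ell-Y_i+Y_s$. Its contribution is
$$(-1)^{Z_i+Z_s}\big(2\cdot1\{u\ge0\}-1\{u\ge d\}-1\{u\ge-d\}\big).$$
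The bracket is $\pm1$ for $i\in S_{\ell h}$ and zero otherwise. If $(Mv)_\ell=0$, the alternating sum therefore vanishes. Otherwise it consists of $\Omega(K^4)$ independent fair signs, and its modulus exceeds $2K^{3/2}$ with probability $1-o(1)$. So each reported bit is correct with probability $1-o(1)$.

Step 3 counts the distances between $\hat q$ and $\theta_\ell$, and these two numbers are at most $2n^{-5/4}$ apart. Pairs containing no $s_h$ do not depend on $v$. We sort their distances in advance for each $a$ and $\ell$, and use binary search. A pair containing some $s_h$ can matter only if its pilot distance is within $2n^{-5/4}$ of one of $\theta_\ell,\theta_\ell\pm d,\theta_\ell\pm2d$. By (b) there are $\mathcal O(KBn^{-1/4})$ such pairs, which we list in advance and inspect. Over all $\ell$ this takes time $\mathcal O(Kn^{3/4})$.

The reduction can work with observations truncated to $\mathcal O(\log n)$ binary places, at least $3\log_2n$ and at least as many as the algorithm reads. These can be sampled in polynomial time with negligible error. Truncation commutes with splitting and changes the counts $R_t$ near $\theta^*$ by $\mathcal O(K)$, so the argument is unaffected.

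A majority vote over $\mathcal O(\log n)$ independent copies makes the error probability an arbitrarily small power of $n$. If $\tau=\mathcal O(n^{1/3-\varepsilon})$, each product then takes time $\mathcal O(THn^{-\varepsilon'})$ for some $\varepsilon'>0$. Finally, cut a $D\times D$ matrix into $T\times H$ blocks, with $n$ such a small power of $D$ that one block is preprocessed in time $\mathcal O(D)$. The total time for $D$ vectors is $\mathcal O(D^3n^{-\varepsilon'})$, contradicting the conjecture. □

## 4 Approximate Updates

The sampling error of the $Q_n$ is of order $n^{-1/2}$, and one observation moves it by about $n^{-1}$. We now show that a much smaller error is attainable in constant time, and we determine the best exponent.

### 4.1 A Constant-Time Algorithm

The idea is to decompose $R_t$ by resolution and to refresh the fine components rarely. Let $0<\varepsilon\le1/2$, let $b$ be a power of two of order $n^{\varepsilon/5}$, and put $\nu=\lceil10/\varepsilon\rceil$. Let $\ell^*=\mathcal O(1)$ be maximal with $b^{\ell^*+2}\le n$.

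For $1\le\ell\le\ell^*$, let $\Pi_\ell$ be the orthogonal projection onto piecewise polynomials of degree less than $\nu$ on the grid $b^{-\ell}\mathbb Z$, as in Alpert (1993). Define $R_t^{(\ell)}(\theta)$ like $R_t(\theta)$, with $1\{|x-y|\le\theta\}$ replaced by its projection $\kappa_{\ell,\theta}(x,y)$ in both variables. Put
$$D_0=R^{(1)},\qquad D_\ell=R^{(\ell+1)}-R^{(\ell)}\quad(1\le\ell<\ell^*).$$
Observations are clipped to $[-b,b]$ and truncated to $4\log_2n$ binary places. All periods below start at $t=n$.

**Update at time $t$**

1. On each grid, update the power sums of orders $0,\dots,\nu-1$ of the observations in each grid interval.
2. Every $b^{\ell+3}$ steps, recompute and store the function $D_\ell$. Every $n$ steps, tabulate the cumulative counts of the window on a grid of mesh about $n^{-1/2}$.
3. Every $b^3$ steps, let $\tilde R$ be the sum of the stored $D_\ell$. Bisect a grid of mesh about $n^{-2}$ in $[1/b,b]$ to find a point $\theta_0$ where $\tilde R$ crosses $k$. Set $\tilde\gamma=(\tilde R(\theta_0+s)-\tilde R(\theta_0))/s$ for a grid value $s$ of order $b^3/n$, and set $a=0$.
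4. In all other steps, add $\tilde c(X_t)-\tilde c(X_{t-n})$ to $a$, where $\tilde c(x)$ is the tabulated count for $[x-\theta_0,x+\theta_0]$.
5. Return $\theta_0-a/\tilde\gamma$, or $0$ if this is undefined.

**Theorem 3.** *The algorithm needs $\mathcal O(1)$ amortized time per update and $\mathcal O(n)$ words on a word RAM. If $f$ is positive and infinitely differentiable, and $f$ and all its derivatives decrease faster than any power, then it is $n^{-3/2+\varepsilon}$-accurate for all large $n$.*

*Proof.* Let $u$ be the piecewise polynomial on grid $\ell$ whose moments in each grid interval are the stored power sums. For $\theta\ge1/b$,
$$2R^{(\ell)}_t(\theta)+n=\iint1\{|x-y|\le\theta\}\,u(x)u(y)\,dx\,dy.$$
This is a piecewise polynomial in $\theta$. Its coefficients follow from $\nu^2$ discrete convolutions and prefix sums. By fast convolution they are computed exactly in time $b^{\ell+1}\log^{\mathcal O(1)}n$, and an evaluation then takes constant time. So $D_\ell$ costs $o(b^{\ell+3})$. The table costs $\mathcal O(n)$ and the bisection $\mathcal O(\log n)$. This proves the time and space bounds.

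Clipping affects the last $2n$ observations with probability $\mathcal O(n^{-10})$. Truncation keeps each observation in its grid interval and changes $R_t^{(\ell)}$ by $\mathcal O(1)$. We may therefore ignore both.

With $h=b^{-\ell}$, the kernel $\psi=\kappa_{\ell,\theta}-1\{|x-y|\le\theta\}$ is bounded and vanishes unless $||x-y|-\theta|\le2h$. Moreover, $\mathrm E\kappa_{\ell,\theta}(\cdot,X)$ is the projection of $x\mapsto\int_{x-\theta}^{x+\theta}\Pi_\ell f$. Now $\|\Pi_\ell f-f\|_1=\mathcal O(h^\nu)$, the projection is bounded in the supremum norm, and $p(\cdot,\theta)$ has bounded derivatives. Hence $\mathrm E\psi(x,X)=\mathcal O(h^\nu)=\mathcal O(n^{-2})$ uniformly. By Lemma 1, the sum of $\psi$ over the pairs of a window that meet a set $S$ is $\prec1+\sqrt{n|S|h}$.

It follows that $R_t-R_t^{(\ell^*)}\prec b^{3/2}\sqrt n$. Taking for $S$ the entering or the leaving indices shows that $D_\ell$, $\ell\ge1$, changes by $\prec b^{3/2}\sqrt n$ between refreshes. At the last time $t'\le t$ of step 3, $D_0$ was current, so $\tilde R-R_{t'}\prec b^{3/2}\sqrt n$ on the search grid. By (d) and monotonicity, a crossing exists, and
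$$R_{t'}(\theta_0)-k\prec b^{3/2}\sqrt n,\qquad\theta_0-q_{t'}\prec1/n,\qquad\tilde\gamma-\gamma\prec n^{3/2}.$$

By (a), both $\tilde c(x)$ and the true number of window observations within $\theta_0$ of $x$ equal $np(x,\theta_0)+\mathcal O_\prec(\sqrt n)$. Thus $R_t(\theta_0)=k+a+\mathcal O_\prec(b^3\sqrt n)$, where $|a|\le nb^3$. By (c), $q_t-\theta_0\prec b^3/n$, so (d) gives
$$q_t=\theta_0-a/\gamma+\mathcal O_\prec(b^3n^{-3/2}).$$
Replacing $\gamma$ by $\tilde\gamma$ adds an error of the same order, and $b^3=\mathcal O(n^{3\varepsilon/5})$. □

### 4.2 Optimality of the Exponent

The last proof uses concentration of projections in the manner of Sherstov (2012), and Maurey's sampling argument (Pisier (1981)). We need the inequality of Talagrand (1995): a convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by $u$ or more with probability at most $4e^{-u^2/4}$.

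**Theorem 4.** *Let $\varepsilon>0$. For independent noise with a positive Lipschitz density, every $n^{-3/2-\varepsilon}$-accurate algorithm in the cell-probe model with $w\le\log^{\mathcal O(1)}n$ has amortized cost $\Omega(\log n/\log\log n)$.*

*Proof.* We may assume $\varepsilon\le1/8$ and $\tau\le\log n$. Put $d=K^3/n$, $T=\lfloor n^{\varepsilon/2}\rfloor$ and $B'=\lfloor1/(Td)\rfloor$. The block now consists of the $B'+T^3$ steps after $t_0$.

*Step 1: the outputs estimate inner products.* Split the observations with $t_0-n/2<i\le t_0$ as $X_i=Y_i+dZ_i$. Write those with $t_0<s\le t_0+B'$ as $X_s=Y_s+2dV_s$, where $V_s=\lfloor X_s/(2d)\rfloor\bmod T$. Obtain a pilot series by redrawing the $Z_i$ and $V_s$ from their conditional distributions. Lemma 5 applies. With probability $1-o(1)$ we can choose the following from the pilot alone:

- $H=\Omega(B')$ indices $s_h\in(t_0,t_0+B']$ with $Y_{s_h}\in[y_h,y_h+d/8]$, where the $y_h\in[0,\theta^*/4]$ are distinct multiples of $4dT$. There are $\Omega(B')$ such multiples, and each $Y_s$ hits a given one with probability of order $1/B'$.
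- Times $t_1,\dots,t_T$ among the last $T^3$ steps of the block, such that $\theta_\ell=q^\circ_{t_\ell}$ is within $d/8$ of $\bar\theta+2d\ell$ for some odd multiple $\bar\theta$ of $d$. By (c) and the central limit theorem, $q^\circ_t$ travels at least $T^{3/2}/(Kn)$, which is much more than $Td$, in steps of length $o(d)$.
- For each $h$ and $1\le j\le2T$, an index $i\in(t_0-n/2,t_0]$ whose $Y_i$ lies strictly between $d/4$ and $3d/4$ below the bin midpoint $y_h+\bar\theta+2dj$. It exists by (a). We denote its bit by $z_{hj}$.

Put $v_h=V_{s_h}$. The point $X_{s_h}+\theta_\ell$ is within $d/4$ of the midpoint with $j=v_h+\ell$. Among the pairs of $s_h$ with a chosen index, only the one in this bin depends on $z$. If everything except $z$ and $v$ is fixed, we thus have
$$R_{t_\ell}(\theta_\ell)=a_\ell(z)+b_\ell(v)-\langle z,x_\ell(v)\rangle,\qquad x_\ell(v)=\sum_he_{h,v_h+\ell}\in\mathbb R^{2HT},\tag{3}$$
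for some functions $a_\ell,b_\ell$ and the unit vectors $e_{hj}$. Here $z$ and $v$ are independent. The bits of $z$ are independent with variances at least $2/9$, and each value of $v$ has probability at most $(2/T)^H$.

Estimate (3) by $k+\gamma(\theta_\ell-\hat q_{t_\ell})$, clipped to $k\pm n^{0.61}$. On the event of Lemma 5, property (d) bounds the error by $\mathcal O(Kn^{1/2-\varepsilon})$ if the output is accurate. Otherwise, which has probability at most $T^3/n$, the error is at most $2n^{0.61}$. The complement of the event of Lemma 5 contributes $\mathcal O(n^{-6})$ to the mean squared error. In total, the mean squared error is $\mathcal O(K^2n^{1-2\varepsilon})=o(H)$.

By Markov's inequality we can fix everything except $z$ and $v$ so that the choices succeed, the mean squared error averaged over $\ell$ is $o(H)$, and the bounds (1) hold for the block and for the preceding $n/2$ steps.

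*Step 2: a large product set on which the outputs ignore $z$.* Take $P=\mathcal O(1+\tau B')$ such that the block probes at most $P$ cells with probability at least $3/4$. Pad such runs to exactly $P$ cells. Sample addresses into $\mathcal A$ with probability $1/\beta$, where now $\beta=wK^3\log^3n$. Let $\mu$ list the cells of $\mathcal A$ that differ between the times $t_0-n/2$ and $t_0$, with their contents at time $t_0$. Let $F$ be the event that the block probes exactly $P$ cells, all in $\mathcal A$.

The pair $(\mathcal A,\mu)$ determines the contents of all cells in $\mathcal A$. Given this pair, $F$ is therefore an event $v\in\mathcal V$, and on it the outputs depend on $v$ only. Let $\mathcal Z$ be the set of $z$ that produce $\mu$.

We have $\Pr(F\mid z,v)=\beta^{-P}$ for every padded run. So $\Pr(F)\ge\frac34\beta^{-P}$, and conditioning on $F$ increases the probability of a pair $(z,v)$ by a factor of at most $4/3$. Given $F$, the mean squared error is still $o(H)$, and $\mu$ lists on average at most $P+\mathcal O(\tau n/\beta)=o(HT/w)$ cells. There are $2^{o(HT)}$ messages of at most ten times this length, and also $\beta^P=2^{o(HT)}$.

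Consequently, given $F$, each of the following has probability at most $2/15$:

- the mean squared error on $\mathcal Z\times\mathcal V$ exceeds ten times its average;
- $\mu$ exceeds ten times the above length;
- $\Pr(\mathcal V)<\beta^{-P}/10$;
- $\mu$ does not exceed that limit, but $\Pr(\mathcal Z)$ is below a suitable $2^{-o(HT)}$.

Fix a product set $\mathcal Z\times\mathcal V$ for which none of these occurs. Draw $z,z'$ from $\mathcal Z$ and $v,v'$ from $\mathcal V$ independently, according to the conditional distributions. In the alternating sum over the four combinations, $a_\ell$, $b_\ell$ and the estimates cancel. Hence
$$\frac1T\sum_\ell\mathrm E\langle z-z',x_\ell(v)-x_\ell(v')\rangle^2=o(H).\tag{4}$$

*Step 3: $\mathcal V$ is small.* Let $\bar z$ be the mean of $z$ on $\mathcal Z$. Let $\Pi$ project onto the eigenvectors of its covariance matrix with eigenvalues below $1/100$, and let $u$ be the rank of $\Pi$. On at least half of $\mathcal Z$, by probability, $\|\Pi(z-\bar z)\|^2\le u/50$. Without conditioning, this squared norm has mean at least $2u/9$. Talagrand's inequality gives $\Pr(\mathcal Z)=\mathcal O(e^{-\Omega(u)})$, so $u=o(HT)$.

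Write
$$x(v)=T^{-1/2}(x_1(v),\dots,x_T(v))=\sum_h\eta_{h,v_h},\qquad\eta_{hj}=T^{-1/2}(e_{h,j+1},\dots,e_{h,j+T}).$$
The $\eta_{hj}$ are orthonormal. Let $\Pi$ act on each of the $T$ components. By (4), there are $v'$ and $\mathcal V'\subseteq\mathcal V$ with $\Pr(\mathcal V')\ge\Pr(\mathcal V)/2$ such that
$$\|(\mathrm{Id}-\Pi)(x(v)-x(v'))\|^2=o(H)\qquad\text{for all }v\in\mathcal V'.$$

For every $v$ we also have $\sum_h\|\Pi\eta_{h,v_h}\|^2\le u/T=o(H)$. Keep each $h$ independently with probability $1/10$ and compute the variance. This shows that there is a set $S$ of at most $H/4$ indices with
$$\Big\|\Pi x(v)-10\sum_{h\in S}\Pi\eta_{h,v_h}\Big\|^2=o(H).$$
If two members of $\mathcal V'$ have the same $S$ and agree on it, their vectors $x(\cdot)$ have squared distance $o(H)$. So they differ in at most $H/4$ positions. It follows that $|\mathcal V'|\le(2^HT^{H/4})^2$, and
$$\beta^{-P}/20\le\Pr(\mathcal V')\le(8/\sqrt T)^H.$$
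Thus $P=\Omega(B'\log n/\log\log n)$, which proves the claim. □

## 5 Conclusions

On finely recorded white noise, exact updates of the $Q_n$ are provably more expensive than those of the median absolute deviation. Under the OMv conjecture the gap is polynomial. The cost comes from digits without statistical importance: for smooth noise, constant time gives an error far below the effect of a single observation.

All results are asymptotic and concern independent noise. The lower bounds do not apply to coarsely rounded measurements, and the constant-time algorithm carries no guarantee during shifts or trends. We have not treated the Hodges-Lehmann estimator, and we do not know whether the exponent $1/3$ in Theorem 2 can be raised.
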